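\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\argmin}{argmin}

\title{Second order penalty dynamics under an integral growth condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study the system $\ddot x(t)+\gamma\dot x(t)+\nabla\phi(x(t))+\beta(t)\nabla\psi(x(t))=0$ for smooth convex functions $\phi,\psi$ on a real Hilbert space. Under the Attouch--Czarnecki summability condition, Bo\c{t} and Csetnek proved that its trajectories converge weakly to a minimizer of $\phi$ over $\argmin\psi$ if $0\le\dot\beta\le k\beta$ with $k<\gamma$. We obtain all their conclusions, together with convergence rates, under weaker summability and growth conditions. Our growth condition holds for every nondecreasing, possibly discontinuous $\beta$ for which $\ell=\limsup_{t\to+\infty}\beta(t)/\int_0^t\beta$ is less than $2\gamma/3$, and the constant $2/3$ is optimal. Conversely, for every nondecreasing $\beta$ with $\ell>\gamma/(1-\ln2)$ we construct a problem with an unbounded trajectory. Thus convergence is guaranteed for all $\gamma>0$ if and only if $\ell=0$, and for some $\gamma>0$ if and only if $\ell<+\infty$. We also remove the restriction $k<\gamma$ altogether when $\argmin\psi$ has interior points and $\psi$ grows quadratically.\vspace{1ex}

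\noindent\textbf{Key Words.} heavy ball with friction, penalty methods, hierarchical minimization, Lyapunov analysis, parametric resonance\vspace{1ex}

\noindent\textbf{AMS subject classification.} 34G20, 34D05, 37N40, 90C25

\section{Introduction}

Let $\phi,\psi$ be smooth convex functions on a real Hilbert space $\Hi$, with $\min\psi=0$. Our subject is the hierarchical problem
\begin{equation}\label{opt}
\inf_{x\in C}\phi(x),\qquad C:=\argmin\psi .
\end{equation}
Its solutions are the points $x\in C$ that satisfy the variational inequality $\langle\nabla\phi(x),y-x\rangle\ge0$ for all $y\in C$, that is, $-\nabla\phi(x)\in N_C(x)$. We write
\begin{itemize}
\item $N_C$ for the normal cone operator of $C$ and $\ran N_C$ for its range;
\item $\sigma_C$ and $d_C$ for the support function of $C$ and the distance to $C$;
\item $\psi^*$ for the Fenchel conjugate of $\psi$.
\end{itemize}

Attouch and Czarnecki \cite{AC10} approached \eqref{opt} through the gradient flow of $\phi+\beta(t)\psi$, with a penalty parameter $\beta(t)\to+\infty$. They proved weak convergence under the condition
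\[
(H)\qquad\int_0^{+\infty}\beta(t)\left[\psi^*\left(\frac p{\beta(t)}\right)-\sigma_C\left(\frac p{\beta(t)}\right)\right]dt<+\infty\quad\forall p\in\ran N_C,
\]
assuming that $0\le\dot\beta\le k\beta$ for some $k$. For the model penalty $\psi=\frac12d_C^2$ with $C\neq\Hi$, condition $(H)$ says that $1/\beta$ is integrable. Answering a question from \cite{AC17}, Bo\c{t} and Csetnek \cite{BC} treated the inertial system
\begin{equation}\label{sys}
\ddot x(t)+\gamma\dot x(t)+\nabla\phi(x(t))+\beta(t)\nabla\psi(x(t))=0 .
\end{equation}
Their main theorem assumes $(H)$, that $\phi$ is bounded from below, that $\beta(t)\to+\infty$, and
\[
(H_\beta)\qquad\beta\text{ is of class }C^1\text{ and }0\le\dot\beta\le k\beta\text{ for some }k<\gamma .
\]
It asserts that $x(t)$ converges weakly to a solution of \eqref{opt}, that $\phi(x(t))$ tends to the optimal value, and that $\beta(t)\psi(x(t))$ and $\|\dot x(t)\|^2$ are integrable and tend to zero.

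Later work added Hessian-driven damping \cite{BCH}, passed to monotone inclusions \cite{BCL}, and gave rates for systems in which $\phi$ carries a vanishing weight \cite{BCCH}. For \eqref{sys} with $\phi=0$, Attouch, Bo\c{t}, Hulett and Nguyen \cite{ABHN} obtained rates, again under $(H_\beta)$. They also showed that the case $\phi=0$, $\beta(t)=e^{kt}$ is a time change of Nesterov's equation with damping $\alpha/t$, where $\alpha=1+2\gamma/k$. For that equation, point convergence at $\alpha=3$ was proved in \cite{JR}, and counterexamples for $\alpha<3$ have appeared recently \cite{Mo,NC}. These results point to $k=\gamma$ as the critical rate for exponentials. They do not cover a parameter that is raised in steps, as in the classical penalty method.

We allow $\beta$ to be any positive nondecreasing function and compare it with its integral. Put
\[
B(t)=\int_0^t\beta(s)\,ds,\qquad \ell(\beta)=\limsup_{t\to+\infty}\frac{\beta(t)}{B(t)} .
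\]
Our main result, Theorem \ref{main}, gives all the conclusions of \cite{BC} under a growth condition that follows from $(H_\beta)$ and also from $\ell(\beta)<2\gamma/3$. It uses a weaker form of $(H)$, needs no lower bound on $\phi$, and yields the rates $o(\beta/B)$ for the objective and $o(1/B)$ for the constraint. Theorem \ref{slater} shows that every $k$ is allowed, as in the first order theory, if $C$ has interior points and $\psi$ grows quadratically. This applies to the model penalty of any closed convex set with nonempty interior.

Theorem \ref{sharp} provides the converse. Convergence can fail for \emph{every} nondecreasing $\beta$ with $\ell(\beta)>\gamma/(1-\ln2)$. This determines exactly which parameters work for some damping and which work for all dampings. Moreover, the constant $2/3$ cannot be increased. In fact, for $2\gamma/3<k<\gamma$ the function $e^{kt}$ satisfies $(H_\beta)$, while all its sufficiently fine equidistant step approximations admit unbounded trajectories. For a fixed $\gamma$, a gap remains between our sufficient and our necessary condition.

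Energies with a time-dependent weight are a standard tool, and a factor $2/3$ already arises from them in the theory of vanishing damping; see Attouch and Cabot \cite{ACa}. Our weight jumps together with $\beta$. Since $\phi(x(t))$ may lie below the optimal value, such jumps produce terms of the wrong sign. We eliminate them by merging an averaged part of the penalty with $\phi$.

\section{Preliminaries}

We call $F:[t_0,+\infty)\to\R$ \emph{upper Lipschitz} if on every compact interval $t\mapsto F(t)-Mt$ is nonincreasing for some $M\geq0$. By Lebesgue's theorem on monotone functions, $F$ is then differentiable almost everywhere and
\begin{equation}\label{ftc}
F(t)-F(s)\le\int_s^t\dot F(u)\,du\qquad(t_0\le s\le t).
\end{equation}
Nonincreasing functions and locally Lipschitz functions are upper Lipschitz. The class is stable under sums, under products of nonnegative members, and under $F\mapsto g\circ F$ with $g$ nondecreasing and Lipschitz. Derivatives are always taken pointwise, and relations between them hold almost everywhere.

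\begin{lemma}\label{fejer}
Let $F$ be upper Lipschitz and bounded from below. If $\dot F\le G-D$, where $G$ is integrable and $D\ge0$ is measurable, then $F$ has a finite limit at $+\infty$ and $D$ is integrable.
\end{lemma}

\begin{proof}
By \eqref{ftc}, the function $F(t)-\int_{t_0}^tG$ is nonincreasing, and it is bounded from below. Also $\int_{t_0}^tD\le F(t_0)-\inf F+\|G\|_{L^1}$.
\end{proof}

We shall use Chebyshev's integral inequality: if $f,g$ are nondecreasing on a compact interval and $w\ge0$ is integrable there, then $\int fgw\int w\ge\int fw\int gw$.

Throughout, $\gamma>0$ and $\beta:[0,+\infty)\to(0,+\infty)$ is nondecreasing. The standing hypotheses on the data are the following.
\begin{itemize}
\item[$(H_\psi)$] $\psi:\Hi\to[0,+\infty)$ is convex and differentiable, $\nabla\psi$ is Lipschitz, and $C=\psi^{-1}(0)\ne\emptyset$.
\item[$(H_\phi)$] $\phi:\Hi\to\R$ is convex and differentiable, $\nabla\phi$ is Lipschitz, and the solution set $S$ of \eqref{opt} is nonempty.
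\end{itemize}
The optimal value of \eqref{opt} is denoted by $\bar\phi$. A \emph{trajectory} is a function $x:[0,+\infty)\to\Hi$ such that $x,\dot x$ are locally absolutely continuous and \eqref{sys} holds almost everywhere. By the Cauchy--Lipschitz theorem, a position and a velocity prescribed at any one time determine a unique trajectory. Its velocity is locally Lipschitz.

Given a trajectory and $z\in S$, we set
\[
K=\tfrac12\|\dot x\|^2,\qquad\Psi=\psi(x),\qquad h=\tfrac12\|x-z\|^2 .
\]
Equation \eqref{sys} and convexity give
\begin{equation}\label{h}
\ddot h+\gamma\dot h=2K-\langle\nabla\phi(x)+\beta\nabla\psi(x),x-z\rangle\le2K-(\phi(x)-\bar\phi)-\beta\Psi .
\end{equation}
Finally, let $\tau=B/\beta$. This function is upper Lipschitz, and the monotonicity of $\beta$ implies $\tau(t)\le t$ and $\dot\tau\le1$.

\section{Convergence of the trajectories and rates for the function values}

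For $b>0$ define
\[
\delta(b)=\bar\phi-\inf_{\Hi}(\phi+b\psi)\in[0,+\infty].
\]
The function $\delta$ is convex and nonincreasing. We replace $(H)$ and $(H_\beta)$ by the following two assumptions.
\begin{itemize}
\item[$(H')$] $\int_0^{+\infty}\delta(\eps\beta(t))\,dt<+\infty$ for every $\eps>0$.
\item[$(G_\beta)$] There are $t_0>0$, $\theta\in(0,1)$ and $a:[t_0,+\infty)\to(0,+\infty)$ such that $a\beta$ is upper Lipschitz and
\[
(a\beta)'\le\theta\beta,\qquad\dot a\le2(\gamma a-1).
\]
\end{itemize}
In $(G_\beta)$ the function $a=(a\beta)\cdot(1/\beta)$ is itself upper Lipschitz. Under $(H')$, $\delta$ is finite on $(0,+\infty)$ and hence locally Lipschitz.

\begin{remark}\label{remH}
(a) The integrability of $\delta(\beta(t))$ was used for first order systems by Attouch, Cabot and Czarnecki \cite{ACC}, who observed that it follows from $(H)$. The same argument gives $(H')$. For $z\in S$ and $p=-\nabla\phi(z)\in N_C(z)$,
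\[
\delta(b)\le\sup_y\{\langle p,y-z\rangle-b\psi(y)\}=b\,[\psi^*(p/b)-\sigma_C(p/b)],
\]
and it remains to apply $(H)$ to $p/\eps$.

(b) If $\psi\not\equiv0$, then $(H)$ forces $\int_0^{+\infty}1/\beta<+\infty$. Indeed, there are $z\in C$ and $0\neq p\in N_C(z)$. Since $\psi(y)\le M\|y-z\|^2$ for some $M>0$, the integrand in $(H)$ is at least $\|p\|^2/(4M\beta)$. In contrast, $(H')$ holds for every $\beta$ when $\phi$ and $\psi$ have a common minimizer.
\end{remark}

\begin{lemma}\label{suff}
Each of the conditions $(H_\beta)$ and $\ell(\beta)<2\gamma/3$ implies $(G_\beta)$.
\end{lemma}

\begin{proof}
In the first case take $a=1/\gamma$ and $\theta\in(k/\gamma,1)$. In the second, choose $\theta\in(0,1)$ with $\ell(\beta)<2\gamma\theta/(2+\theta)$ and take $a=\theta\tau$. Then $(a\beta)'=\theta\beta$, and $\dot a\le\theta\le2(\gamma a-1)$ for large $t$.
\end{proof}

The next lemma contains the Lyapunov analysis.

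\begin{lemma}\label{tech}
Suppose that $(H_\psi)$, $(H_\phi)$, $(H')$ and $(G_\beta)$ are satisfied. Let $x$ be a trajectory and $z\in S$. Then:
\begin{enumerate}
\item[(i)] $\inf_{t\ge t_0}\tau(t)>0$;
\item[(ii)] $x$ and $\dot x$ are bounded;
\item[(iii)] $\tau K$, $\beta\Psi$ and $|\phi(x)-\bar\phi|$ are integrable on $[0,+\infty)$;
\item[(iv)] $\tau\,(K+|\phi(x)-\bar\phi|+\beta\Psi)\to0$ as $t\to+\infty$;
\item[(v)] $\|x(t)-z\|$ has a finite limit as $t\to+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $[t_0,+\infty)$.

(i) By $(G_\beta)$ and \eqref{ftc}, the function $e^{-2\gamma t}(a(t)-1/\gamma)$ is nonincreasing. If it took a negative value, $a$ would tend to $-\infty$. Hence $a\ge1/\gamma$. Choose $\eta>0$ with $\theta_1:=(1+\eta)\theta+\eta<1$, and put
\[
a_1=(1+\eta)a+\eta\tau,\qquad N=a_1\beta .
\]
Both functions are upper Lipschitz. Since $\dot\beta\ge0$,
\begin{equation}\label{a1}
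\dot N\le\theta_1\beta,\qquad\dot a_1\le\theta_1,\qquad\dot a_1-2\gamma a_1\le-2-\eta-2\gamma\eta\tau .
\end{equation}
The first inequality gives $N\le MB$ with $M=1+N(t_0)/B(t_0)$. Therefore
\begin{equation}\label{a2}
\max\left\{\frac{1+\eta}\gamma,\ \eta\tau\right\}\le a_1\le M\tau\le Mt,
\end{equation}
which proves (i).

(ii) Fix $\eps\in(0,\frac12]$ such that $4M\eps\le\eta$ and $\theta_2:=\theta_1/(1-\eps)+4M\eps<1$. Define the averaged penalty parameter
\[
c(t)=\eps B(t)/t .
\]
It is locally Lipschitz and satisfies
\[
\tfrac\eps2\beta(t/2)\le c(t)\le\eps\beta(t),\qquad0\le\dot c(t)\le\eps\beta(t)/t .
\]
By $(H')$, the nonincreasing function $\delta(c(t))$ is integrable. In particular $t\,\delta(c(t))\to0$.

The weight in our energy will be
\[
A=\frac N{\beta-c}=\frac{a_1}{1-c/\beta}.
\]
It is upper Lipschitz, and $a_1\le A\le2a_1$. From $(c/\beta)'\le\dot c/\beta\le\eps/t$ and \eqref{a2} we get $\dot A\le\dot a_1/(1-c/\beta)+4M\eps$ and $A\dot c\le2M\eps\beta$. Together with \eqref{a1} and the choice of $\eps$, this yields
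\begin{equation}\label{A}
\dot A\le\theta_2,\qquad\dot A-2\gamma A\le-2-2\gamma\eta\tau,\qquad\dot N+A\dot c+c\le\theta_2\beta .
\end{equation}
Now set
\[
\Phi=\phi(x)-\bar\phi+c\Psi+\delta(c),\qquad E=A(K+\Phi)+N\Psi .
\]
The function $\Phi$ is locally Lipschitz, and $\Phi\ge0$ by the definition of $\delta$. Hence $E$ is nonnegative and upper Lipschitz. By \eqref{sys},
\[
(K+\Phi)'\le-2\gamma K-(\beta-c)\dot\Psi+\dot c\Psi .
\]
Since $A(\beta-c)=N$, the terms containing $\dot\Psi$ cancel in $\dot E$, and \eqref{A} gives
\begin{equation}\label{E}
\dot E\le(\dot A-2\gamma A)K+\dot A\Phi+(\dot N+A\dot c)\Psi
\le-2K-2\gamma\eta\tau K+\theta_2\Phi+(\theta_2\beta-c)\Psi .
\end{equation}
Inequality \eqref{h} can be written as $\ddot h+\gamma\dot h\le2K-\Phi-(\beta-c)\Psi+\delta(c)$. Thus $W=E+\dot h+\gamma h$ satisfies
\[
\dot W\le\delta(c)-2\gamma\eta\tau K-(1-\theta_2)(\Phi+\beta\Psi).
\]
Moreover, by \eqref{a2},
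\[
W\ge\frac{1+\eta}{2\gamma}\|\dot x\|^2+\langle\dot x,x-z\rangle+\frac\gamma2\|x-z\|^2
=\frac\eta{2\gamma}\|\dot x\|^2+\frac1{2\gamma}\|\dot x+\gamma(x-z)\|^2 .
\]
By Lemma \ref{fejer}, $W$ has a finite limit, and (ii) follows.

(iii) The same application of Lemma \ref{fejer} shows that $\tau K$, $\Phi$ and $\beta\Psi$ are integrable. It remains to note that
\begin{equation}\label{abs}
|\phi(x)-\bar\phi|\le\Phi+\beta\Psi+\delta(c).
\end{equation}

(iv) By \eqref{E} we have $\dot E\le\Phi+\beta\Psi$, so $E$ has a finite limit. By \eqref{a2},
\[
\eta\tau(K+\Phi+\beta\Psi)\le E\le2Mt\,(K+\Phi+\beta\Psi).
\]
In view of (i), the function $K+\Phi+\beta\Psi$ is integrable. Hence so is $E(t)/t$, and the limit of $E$ must be $0$. Now use \eqref{abs} and $\tau\delta(c)\le t\delta(c)\to0$.

(v) Statements (i), (ii) and (iv) give $\dot h\to0$. Hence $\gamma h=W-E-\dot h$ converges.
\end{proof}

We recall Opial's lemma in its continuous form (see \cite[Lemma 2.1]{ACC}).

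\begin{lemma}\label{opial}
Let $\emptyset\ne S\subseteq\Hi$ and $x:[0,+\infty)\to\Hi$. Suppose that $\|x(t)-z\|$ has a finite limit for each $z\in S$ and that all weak sequential cluster points of $x(t)$ as $t\to+\infty$ lie in $S$. Then $x(t)$ converges weakly to a point of $S$.
\end{lemma}

By Remark \ref{remH} and Lemma \ref{suff}, the following result contains the main theorem of \cite{BC}.

\begin{theorem}\label{main}
Suppose that $(H_\psi)$, $(H_\phi)$ and $(H')$ are satisfied, and that the nondecreasing function $\beta$ satisfies $(G_\beta)$, for instance that $\ell(\beta)<2\gamma/3$. Then $\beta/B$ is bounded near $+\infty$, and every trajectory of \eqref{sys} has the following properties as $t\to+\infty$:
\begin{enumerate}
\item[(i)] $|\phi(x(t))-\bar\phi|=o(\beta(t)/B(t))$; in particular $\phi(x(t))\to\bar\phi$;
\item[(ii)] $\psi(x(t))=o(1/B(t))$; in particular $\beta(t)\psi(x(t))\to0$ and $\psi(x(t))\to0$;
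\item[(iii)] $\int_0^{+\infty}\big(\beta(t)\psi(x(t))+|\phi(x(t))-\bar\phi|\big)\,dt<+\infty$;
\item[(iv)] $\int_0^{+\infty}(1+B(t)/\beta(t))\|\dot x(t)\|^2\,dt<+\infty$;
\item[(v)] $\|\dot x(t)\|^2=o(\beta(t)/B(t))$; in particular $\dot x(t)\to0$;
\item[(vi)] $x(t)$ converges weakly to a point of $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Everything except (vi) is contained in Lemma \ref{tech}. If $t_n\to+\infty$ and $x(t_n)\rightharpoonup y$, then (i), (ii) and weak lower semicontinuity give $\psi(y)=0$ and $\phi(y)\le\bar\phi$. So $y\in S$, and (vi) follows from Lemma \ref{tech}(v) and Lemma \ref{opial}.
\end{proof}

\begin{remark}
(a) If the penalty is multiplied by $q>1$ every $T$ time units, so that $\beta(t)=q^{\lfloor t/T\rfloor}$, then $\ell(\beta)=(q-1)/T$. Thus $(G_\beta)$ holds for $q<1+2\gamma T/3$.

(b) Let $\beta$ be any nondecreasing function lying between two positive multiples of $(1+t)^\alpha$, where $\alpha\ge0$. Then $(G_\beta)$ holds for every $\gamma$. The rates in (i), (ii) and (v) become $o(t^{-1})$, $o(t^{-\alpha-1})$ and $o(t^{-1})$.
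\end{remark}

We next give a class of penalties for which the growth rate of $\beta$ need not be related to the damping. The proof uses the classical bound on a gradient furnished by a ball of minimizers (compare \cite{ACPR}). We apply it to a ball that shrinks to a solution as the trajectory approaches $C$.

\begin{theorem}\label{slater}
Suppose that $(H_\psi)$ and $(H_\phi)$ are satisfied, that $C$ has nonempty interior, and that $\psi\ge\nu d_C^2$ for some $\nu>0$. Let $\beta$ be of class $C^1$ with $\int_0^{+\infty}1/\beta<+\infty$ and $0\le\dot\beta\le k\beta$, where $k>0$ is arbitrary. Then, along every trajectory, $\beta\psi(x)$ and $\|\dot x\|^2$ are integrable and tend to $0$, $\phi(x(t))\to\bar\phi$, and $x(t)$ converges weakly to a point of $S$.
\end{theorem}

\begin{proof}
Note that $\beta(t)\to+\infty$. Fix $z\in S$. Since $-\nabla\phi(z)\in N_C(z)$, there is $P>0$ such that
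\[
\bar\phi-\phi(y)\le\|\nabla\phi(z)\|\,d_C(y)\le P\sqrt{\psi(y)}\qquad\forall y\in\Hi .
\]
Hence $\mathcal E=K+\phi(x)-\bar\phi+\beta\Psi+P^2/\beta$ satisfies
\begin{equation}\label{cE}
\mathcal E\ge K+\frac{\beta\Psi}2+\frac{P^2}{2\beta},\qquad
\dot{\mathcal E}\le-2\gamma K+\dot\beta\Psi\le-2\gamma K+k\beta\Psi .
\end{equation}
For $Q=\mathcal E/\beta>0$ we obtain $\Psi\le2Q$ and
\[
\dot Q\le-\frac{2\gamma K}\beta+\frac{\dot\beta}{\beta^2}(\bar\phi-\phi(x))\le-\frac{2\gamma K}\beta+2P\sqrt Q\,\frac{\dot\beta}{\beta^2}.
\]
It follows that $R=\sqrt Q+P/\beta$ is nonincreasing. So $Q$ is bounded, and the last inequality shows that $K/\beta$ is integrable. By \eqref{cE},
\begin{equation}\label{R}
\tfrac12\sqrt\Psi\le R\le3\sqrt{\mathcal E/\beta}.
\end{equation}

We claim that $R(t)\to0$. Otherwise $\mathcal E\ge q\beta$ for some $q>0$, and \eqref{h} gives $\ddot h+\gamma\dot h\le3K-q\beta+P^2/\beta$. Since $K/\beta$ is integrable, dominated convergence yields $\int_0^tK=o(\beta(t))$. Also $\beta\le\beta(0)+kB$. By integration, $\dot h+\gamma h\to-\infty$, which is incompatible with $h\ge0$.

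Let $C$ contain the closed ball with centre $z_0$ and radius $r>0$. Put
\[
\lambda=\frac\gamma2,\qquad\rho(t)=\frac{2kR(t)}{\lambda r\sqrt\nu},\qquad z_t=z+\rho(t)(z_0-z).
\]
From now on $t$ is so large that $\rho(t)\le1$. Then $\psi$ vanishes on the ball with centre $z_t$ and radius $\rho r$. Moreover $\Psi\le\|\nabla\psi(x)\|d_C(x)\le2R\|\nabla\psi(x)\|/\sqrt\nu$. By convexity,
\begin{align*}
\langle\nabla\psi(x),x-z_t\rangle&\ge\Psi+\rho r\|\nabla\psi(x)\|\ge(1+k/\lambda)\Psi,\\
\langle\nabla\phi(x),x-z_t\rangle&\ge\phi(x)-\bar\phi-\rho\,(\phi(z_0)-\bar\phi).
\end{align*}
Consider
\[
V=\mathcal E+\lambda\langle\dot x,x-z_t\rangle+\lambda^2\|x-z_t\|^2\ge\tfrac12\|\dot x+\lambda(x-z_t)\|^2+\tfrac{\lambda^2}2\|x-z_t\|^2 .
\]
Using \eqref{cE}, \eqref{R} and Young's inequality, we find constants $M_1,M_2$ such that
\begin{align*}
\dot V&=\dot{\mathcal E}+\gamma K-\lambda\langle\nabla\phi(x)+\beta\nabla\psi(x),x-z_t\rangle-\lambda\dot\rho\,\langle\dot x+\gamma(x-z_t),z_0-z\rangle\\
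&\le-\lambda\mathcal E+\frac{\lambda P^2}\beta+M_1\sqrt{\frac{\mathcal E}\beta}+M_1|\dot\rho|(1+V)
\le-\frac\lambda2\mathcal E+\frac{M_2}\beta+M_1|\dot\rho|(1+V).
\end{align*}
Both $1/\beta$ and $|\dot\rho|$ are integrable, so $V$ is bounded by Gronwall's lemma. By Lemma \ref{fejer}, $V$ converges and $\mathcal E$ is integrable. Since $\dot{\mathcal E}\le2k\mathcal E$, the same lemma gives $\mathcal E\to0$. The assertions on $\Psi$, $K$ and $\phi(x)$ now follow from \eqref{cE} and the definition of $\mathcal E$. Finally, $x$ is bounded, $\dot x\to0$ and $z_t\to z$. The convergence of $V$ therefore implies that of $\|x(t)-z\|$, and Lemma \ref{opial} applies as before.
\end{proof}

As in \cite{BC}, strong convexity improves the mode of convergence.

\begin{theorem}
If $\phi$ is strongly convex in Theorem \ref{main} or Theorem \ref{slater}, then every trajectory converges in norm to the unique solution $z$ of \eqref{opt}.
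\end{theorem}

\begin{proof}
For some $m>0$ we have $m\|x(t)-z\|^2\le\phi(x(t))-\bar\phi-\langle\nabla\phi(z),x(t)-z\rangle$, and the right-hand side tends to $0$.
\end{proof}

\section{Necessity of the growth condition}

We say that $\beta$ is \emph{$\gamma$-admissible} if, for every real Hilbert space and all $\phi,\psi$ satisfying $(H_\psi)$, $(H_\phi)$ and $(H')$, every trajectory of \eqref{sys} converges weakly to a point of $S$.

Our counterexamples have $\phi=0$, so that $(H_\phi)$ and $(H')$ hold automatically. Replacing $x(t)$ by $x(t/\gamma)$ and $\beta(t)$ by $\gamma^{-2}\beta(t/\gamma)$ changes the damping to $1$ and divides $\ell(\beta)$ by $\gamma$. We may therefore take $\gamma=1$ in the constructions. For $0\le s<t$ let
\[
\mu(s,t)=\frac{\int_s^te^{u-t}\beta(u)\,du}{\int_s^t\beta(u)\,du}\in(0,1).
\]
We shall also use the following consequence of \eqref{ftc}, valid for any $U$ with Lipschitz gradient:
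\begin{equation}\label{mono}
\text{if }\ \ddot y+\dot y+\beta\nabla U(y)=0,\ \text{ then }\ \frac{\|\dot y\|^2}{2\beta}+U(y)\ \text{ is nonincreasing.}
\end{equation}

The first lemma finds times at which a quadratic wall reflects almost elastically, however irregular $\beta$ may be.

\begin{lemma}\label{wall}
For every $\eps>0$ there is $\Lambda\ge8$ with the following property. If $\beta(\sigma)\ge\Lambda^2$, then there is $r\in[\sigma,\sigma+\Lambda/\sqrt{\beta(\sigma)}]$ such that the solution of
\[
\ddot\xi+\dot\xi+\beta\xi=0,\qquad\xi(r)=0,\quad\dot\xi(r)=1,
\]
has a first zero $r'>r$, and
\[
r'-r\le4/\sqrt{\beta(r)}\le\eps/2,\qquad|\dot\xi|\le2\ \text{ on }[r,r'],\qquad|\dot\xi(r')+1|\le\eps .
\]
\end{lemma}

\begin{proof}
Put $q=1+8/\Lambda$, $\sigma_0=\sigma$ and $\sigma_{i+1}=\sigma_i+4/\sqrt{\beta(\sigma_i)}$. If $\beta(\sigma_{i+1})>q^2\beta(\sigma_i)$ for all $i<j$, then
\[
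\sigma_j-\sigma\le\frac4{\sqrt{\beta(\sigma)}}\sum_{i\ge0}q^{-i}\le\frac\Lambda{\sqrt{\beta(\sigma)}} .
\]
As $\beta$ is locally bounded, there is a first $j$ with $\beta(\sigma_{j+1})\le q^2\beta(\sigma_j)$. Take $r=\sigma_j$. On $[0,4]$ the function $\zeta(u)=\sqrt{\beta(r)}\,\xi(r+u/\sqrt{\beta(r)})$ solves $\zeta''+p_1\zeta'+p_0(u)\zeta=0$ with $\zeta(0)=0$ and $\zeta'(0)=1$, where $0<p_1\le1/\Lambda$ and $1\le p_0\le q^2$. By Gronwall's lemma, $\|\zeta-\sin\|_{C^1[0,4]}=O(1/\Lambda)$ with an absolute constant. All assertions follow for large $\Lambda$.
\end{proof}

In the next construction the trajectory climbs a linear ramp and returns faster than it started. A wall then deflects it into a new coordinate, where it meets a new ramp. Activating one coordinate at a time is a device familiar from lower complexity bounds \cite{Ne}.

\begin{proposition}\label{div}
Let $\gamma=1$ and $\beta(t)\to+\infty$. Suppose that there are $\eta>0$ and $0\le t_0<t_1<\cdots$ such that
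\begin{equation}\label{crit}
\mu(t_n,t_{n+1})\ge\frac{1+e^{-(t_{n+1}-t_n)}}2+\eta\qquad\forall n\ge0 .
\end{equation}
Then there is a function $\psi$ on the sequence space $\ell^2$ which satisfies $(H_\psi)$ and for which \eqref{sys} with $\phi=0$ has an unbounded trajectory. The set $C$ has nonempty interior, and $(H)$ holds if $\int_0^{+\infty}1/\beta<+\infty$.
\end{proposition}

\begin{proof}
Since $\mu<1$, we have $1-e^{-(t_{n+1}-t_n)}\ge2\eta$. Hence $\eta<\frac12$ and $t_{n+1}-t_n\ge2\eta$. Set
\[
\eps=\frac\eta{10},\qquad L=\frac8\eta,\qquad b=L+1,\qquad v_0=\frac{2(b+2)}\eps,\qquad f(y)=\int_0^y\min\{(u-L)_+,1\}\,du .
\]
Take $\Lambda$ from Lemma \ref{wall}. After discarding finitely many $t_n$, we have $\sqrt{\beta(t_0)}\ge\Lambda v_0$.

We construct a curve $x=(x_n)_{n\ge0}$ on $[t_0,+\infty)$ and times $s_n\in[t_n,t_n+\eps]$ such that, with $v_n=\dot x_n(s_n)$,
\begin{equation}\label{ind}
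\begin{gathered}
0\le x_n\le1\quad\text{and}\quad x_j=\dot x_j=0\ \ (j>n)\qquad\text{on }[t_0,s_n],\\
(1+\eta/4)^nv_0\le v_n\le\sqrt{\beta(s_n)}/\Lambda .
\end{gathered}
\end{equation}
We start with $s_0=t_0$, $x(t_0)=0$ and $\dot x(t_0)=(v_0,0,0,\dots)$. Assume \eqref{ind} for some $n$, and write $v=v_n$ and $T=t_{n+1}-s_n>0$. Since $e^{-T}\le e^{-(t_{n+1}-t_n)}+\eps$,
\begin{equation}\label{T}
1-e^{-T}>\eta,\qquad\mu(t_n,t_{n+1})\ge\bar\mu:=\frac{1+e^{-T}+\eta}2\in\left(\tfrac12,1\right).
\end{equation}

\emph{Step 1: the ramp.} For $g\in[0,1]$ let $y$ solve
\[
\ddot y+\dot y+g\beta f'(y)=0,\qquad y(s_n)=x_n(s_n),\quad\dot y(s_n)=v .
\]
If $g=0$, then $y(t_{n+1})\ge\eta v>b$. If $g=1$, then \eqref{mono} and \eqref{ind} give $f(y)\le1/(2\Lambda^2)<f(b)$, so $y(t_{n+1})<b$. By continuity we can fix $g=g_n\in(0,1)$ with $y(t_{n+1})=b$.

Since $e^t\dot y(t)$ is nonincreasing, $y$ cannot increase again once it has started to decrease. Therefore $\min\{y,b\}$ is nondecreasing on $[s_n,t_{n+1}]$, and so are $f'(y)$ and $F=g_n\beta f'(y)$. Put
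\[
I=\int_{s_n}^{t_{n+1}}F(u)\,du,\qquad J=\int_{s_n}^{t_{n+1}}e^{u-t_{n+1}}F(u)\,du .
\]
Integration of the equation gives
\[
-\dot y(t_{n+1})=J-ve^{-T},\qquad I-J=y(s_n)+v(1-e^{-T})-b .
\]
Extend $f'(y)$ by $0$ to $[t_n,s_n]$ and apply Chebyshev's inequality with the weight $\beta$. This yields $J\ge\bar\mu I$, that is, $(1-\bar\mu)J\ge\bar\mu(I-J)$. Consequently
\[
(1-\bar\mu)(J-ve^{-T})\ge(\bar\mu-e^{-T})v-b=(1-\bar\mu)v+\eta v-b .
\]
As $\eta v\ge2(b+2)$ and $1-\bar\mu<\frac12$, we obtain
\begin{equation}\label{gain}
-\dot y(t_{n+1})\ge(1+\eta)v .
\end{equation}

We also need a lower bound for the height reached. The function $G(t)=y(s_n)+v(1-e^{s_n-t})-y(t)$ has the derivative $\int_0^{t-s_n}e^{-u}F(t-u)\,du$, which is nondecreasing on $[s_n,t_{n+1}]$. So $G$ is convex there, with $G(s_n)=0$ and $G(t_{n+1})\le v(1-e^{-T})$. Hence
\begin{equation}\label{height}
y(s_n+T/2)\ge v(1-e^{-T/2})-\tfrac v2(1-e^{-T})=\tfrac v2(1-e^{-T/2})^2\ge\eta^2v/8 .
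\end{equation}

\emph{Step 2: the position of the wall.} The function $y+\dot y$ is nonincreasing. By \eqref{gain}, for $t\ge t_{n+1}$ and as long as $y\ge-2$,
\[
-\dot y\ge(1+\eta)v-b-2\ge(1+\eta/2)v .
\]
Thus $y$ passes $-1$ at some time $\sigma$ and reaches $-2$ before $t_{n+1}+\eps/2$. By \eqref{mono}, $|\dot y(\sigma)|\le\sqrt{\beta(\sigma)}/\Lambda$. After $\sigma$ only friction acts, so $y\ge-2$ on $[\sigma,\sigma+\Lambda/\sqrt{\beta(\sigma)}]$. Take $r,r',\xi$ from Lemma \ref{wall} and set
\[
r_n=r,\qquad s_{n+1}=r',\qquad c_n=-y(r_n),\qquad w=-\dot y(r_n).
\]
Then $s_{n+1}\in[t_{n+1},t_{n+1}+\eps]$, $c_n\in[1,2]$ and $(1+\eta/2)v\le w\le\sqrt{\beta(r_n)}/\Lambda$. On $[s_n,r_n]$ we put $x_n=y$ and $x_j=0$ for $j>n$.

\emph{Step 3: the reflection.} Let $\kappa=-\dot\xi(s_{n+1})\in[1-\eps,1+\eps]$ and $d=e^{r_n-s_{n+1}}\in[1-\eps,1]$. Since $L/w\le\eps$, we can define $\vartheta=\vartheta_n\in(0,\pi/2)$ by
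\[
\tan^2\vartheta=\frac{\kappa-L/w}{d+L/w},
\]
and then $\tan\vartheta\le2$. Consider the affine function
\[
m_n(X)=(X_n+c_n)\cos\vartheta_n+X_{n+1}\sin\vartheta_n\qquad(X\in\ell^2).
\]
On $[r_n,s_{n+1}]$ put $x_j=0$ for $j>n+1$ and
\[
(x_n,x_{n+1})(t)=(-c_n,0)-w\,\xi(t)\cos\vartheta\,(\cos\vartheta,\sin\vartheta)-w(1-e^{r_n-t})\sin\vartheta\,(\sin\vartheta,-\cos\vartheta).
\]
Position and velocity are continuous at $r_n$. On this interval $m_n(x)=-w\xi\cos\vartheta\le0$, with equality at both ends, and the pair $(x_n,x_{n+1})$ solves the equation in \eqref{mono} with $U=\frac12\min\{m_n,0\}^2$. At time $s_{n+1}$ its velocity has the components
\begin{align*}
\dot x_n&=w(\kappa\cos^2\vartheta-d\sin^2\vartheta)=L,\\
v_{n+1}&=w(\kappa+d)\sin\vartheta\cos\vartheta=w\sqrt{(\kappa-L/w)(d+L/w)}\ge(1-2\eps)w\ge(1+\eta/4)v .
\end{align*}
By \eqref{mono}, $v_{n+1}\le\sqrt{\beta(s_{n+1})}/\Lambda$. During the reflection the pair travels a distance of at most $2w\cdot4/\sqrt{\beta(r_n)}\le8/\Lambda\le1$. Also $x_{n+1}\ge0$, because this coordinate starts from rest at $0$ and $\ddot x_{n+1}+\dot x_{n+1}\ge0$. Thus $x_n\in[-3,0]$ and $x_{n+1}\in[0,1]$ on $[r_n,s_{n+1}]$, and \eqref{ind} holds for $n+1$. From then on we let $x_n$ move under friction alone:
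\begin{equation}\label{free}
x_n(t)=x_n(s_{n+1})+L(1-e^{s_{n+1}-t})\in[-3,L]\qquad(t\ge s_{n+1}).
\end{equation}
This completes the induction. On each bounded time interval only finitely many coordinates are nonzero. For every $n$ there is $R_n\ge b$ with $-3\le x_n\le R_n$ on $[t_0,+\infty)$. By \eqref{ind} and \eqref{height}, the curve $x$ is unbounded.

\emph{Step 4: the penalty function.} Define
\[
\psi(X)=\sum_{n\ge0}\Big(g_nf(X_n)+\tfrac12(X_n-R_n)_+^2+\tfrac12\min\{m_n(X),0\}^2\Big).
\]
The $n$th term vanishes if $|X_n|,|X_{n+1}|\le\frac13$. So the sum is locally finite on $\ell^2$, and $\psi=0$ on the ball of radius $\frac13$ about the origin. The function $\psi$ is convex and nonnegative. Its gradient is Lipschitz, because $g_n\le1$ and the linear parts of the $m_n$ define an operator on $\ell^2$ of norm at most $2$. Hence $(H_\psi)$ holds.

To see that $x$ solves \eqref{sys} on $[t_0,+\infty)$, we check that each term acts only on the interval assigned to it. The terms containing $R_n$ never act. Outside $[s_n,r_n]$ we have $x_n\le L$, so $f'(x_n)=0$. Outside $[r_n,s_{n+1}]$ we have $m_n(x)\ge0$, for the following reasons.
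\begin{itemize}
\item For $t\le r_n$ we have $x_{n+1}=0$ and $x_n\ge-c_n$.
\item On $[s_{n+1},t_{n+2}]$ neither $x_n$ nor $x_{n+1}$ falls below its value at $s_{n+1}$, by \eqref{free} and Step 1, and $m_n(x(s_{n+1}))=0$.
\item For $t\ge t_{n+2}$, \eqref{T} and \eqref{free} give $x_n\ge-3+L\eta=5$. Hence $m_n(x)/\cos\vartheta_n\ge5+1-2\cdot3=0$.
\end{itemize}
Solving \eqref{sys} backwards from $t_0$ extends $x$ to a trajectory on $[0,+\infty)$.

It remains to verify $(H)$. Near any $z\in C$, the set $C$ is described by finitely many of the inequalities $X_n\le L$ and $m_n(X)\ge0$. Write those that are active at $z$ as $\langle p_i,X-z\rangle\le0$. Every $p\in N_C(z)$ is then a finite sum $\sum_i\lambda_ip_i$ with $\lambda_i\ge0$. The formula for $\psi$ shows that $\psi(X)\ge\omega\sum_i\langle p_i,X-z\rangle_+^2$ on $\ell^2$ for some $\omega>0$. Therefore
\[
\beta\,[\psi^*(p/\beta)-\sigma_C(p/\beta)]=\sup_X\{\langle p,X-z\rangle-\beta\psi(X)\}\le\frac1{4\omega\beta}\sum_i\lambda_i^2,
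\]
which is integrable whenever $1/\beta$ is.
\end{proof}

\begin{theorem}\label{sharp}
Let $\gamma>0$ and let $\beta:[0,+\infty)\to(0,+\infty)$ be nondecreasing.
\begin{enumerate}
\item[(i)] If $\ell(\beta)<2\gamma/3$, then $\beta$ is $\gamma$-admissible.
\item[(ii)] If $\ell(\beta)>\gamma/(1-\ln2)$, then $\beta$ is not $\gamma$-admissible.
\item[(iii)] $\beta$ is admissible for every damping if and only if $\beta(t)=o(B(t))$, and for some damping if and only if $\beta(t)=O(B(t))$, as $t\to+\infty$.
\item[(iv)] If $k>2\gamma/3$, then $e^{kT\lfloor t/T\rfloor}$ is not $\gamma$-admissible for any sufficiently small $T>0$. The constant $2/3$ in (i) cannot be increased, even for $\beta$ of class $C^\infty$ and with $(H)$ in place of $(H')$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) is part of Theorem \ref{main}, and (iii) follows from (i) and (ii). For (ii) and (iv) we take $\gamma=1$ and verify \eqref{crit}. This suffices, because an unbounded trajectory cannot converge weakly.

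(ii) Since $\ell(\beta)>0$, we have $\beta(t)\to+\infty$. Choose $l$ with $1/(1-\ln2)<l<\ell(\beta)$. There are arbitrarily large $s$ with $B(s)\le\beta(s)/l$. For such an $s$ let $t=s+\ln2$ and $Y=\int_s^t\beta\ge\beta(s)\ln2$. Chebyshev's inequality gives $\int_s^te^{u-t}\beta(u)\,du\ge Y/(2\ln2)$, while $B(t)\le Y(1+1/(l\ln2))$. Hence, for every $t'\in[0,s]$,
\[
\mu(t',t)\ge\frac1{2(\ln2+1/l)}=:\frac12+2\eta,
\]
and $\eta>0$. Choose the $t_n$ among these times $t$, so far apart that $t_{n+1}-t_n\ge\ln2$ and $e^{-(t_{n+1}-t_n)}\le2\eta$. Then \eqref{crit} holds.

(iv) Let $\beta_T(t)=e^{kT\lfloor t/T\rfloor}$ for $t\in\R$, and put $t_n=(n+\frac12)T$ and $s=T/2$. The interval $[t_n,t_{n+1}]$ contains exactly one jump of $\beta_T$, at its midpoint. A direct computation gives, for all $n$,
\[
e^s\left(\mu(t_n,t_{n+1})-\frac{1+e^{-T}}2\right)=\frac{\sinh s}s+\tanh(ks)\,\frac{\cosh s-1}s-\cosh s=\left(\frac k2-\frac13\right)s^2+O(s^4).
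\]
For $k>2/3$ and small $T$ this is positive, so \eqref{crit} holds.

Next, $\beta_T(t+T)=e^{kT}\beta_T(t)$ and $\beta_T(t)\le l_T\int_{-\infty}^t\beta_T$, where $l_T=(e^{kT}-1)/T$. Both relations, as well as monotonicity, are preserved by convolution with a nonnegative mollifier. The mollified function $\beta$ therefore has $\ell(\beta)\le l_T$, and its $\mu(t_n,t_{n+1})$ does not depend on $n$. It still satisfies \eqref{crit} for some $\eta>0$ if the mollifier has small support. Since $1/\beta$ is integrable, the counterexample satisfies $(H)$. Finally, $l_T\to k$ as $T\to0$, and $k>2/3$ is arbitrary.
\end{proof}

\begin{remark}
(a) Polynomial growth does not ensure admissibility. Let $u_0=2$ and $u_{n+1}=u_n^{3/2}$, and put $\beta=1$ on $[0,2)$ and $\beta=u_n^4$ on $[u_n,u_{n+1})$. Then $t^{8/3}\le\beta(t)\le t^4$ for $t\ge2$, but $\beta(u_n)/B(u_n)\ge u_n^{1/3}$. So for every $\gamma>0$ there is an unbounded trajectory, with data satisfying $(H)$.

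(b) Neither geometric hypothesis of Theorem \ref{slater} can be omitted. Take $\gamma=1$, $\phi=0$ and $\beta(t)=e^{kt}$. If $k>1$, then $\mu(nT,(n+1)T)\to k/(k+1)>\frac12$ as $T\to+\infty$, uniformly in $n$. Proposition \ref{div} thus gives divergence although $C$ has interior points and $(H)$ holds. Divergence for these exponentials is in itself known from \cite{Mo,NC}. On the other hand, let $\psi(x)=x^2/2$ on $\R$, so that $C=\{0\}$. Two suitable solutions have Wronskian $e^{-t}$. The conclusions of Theorem \ref{slater} would make it $o(e^{-kt/2})$, which is false for $k\ge2$.
\end{remark}

\end{document}
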